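# Limits of Bias Reduction by Combining Bandwidths in Functional Data Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel estimators computed at several bandwidths can be combined to cancel bias. For functional covariates, this has been justified by assuming that the mean response is a smooth function of the distance to the target curve. We ask what can be achieved when smoothness is assumed of the regression function itself. The covariate is Gaussian with regularly spaced eigenvalues of order $j^{-a}$, and the results hold at almost every target curve. Up to a critical $B$, the best combination of $B$ Gaussian-kernel estimators with bandwidths at least $h$ has the same order of worst-case bias as the single bandwidth $h/B$. We then determine the minimax rate among all estimators that see the curves only through their distances to the target. It is the Lipschitz rate $(\log n)^{-(a-1)/2}$ divided by $B_n^{1-1/a}$. Here $B_n=\log\log n$ for every Hölder exponent above one, and $B_n=(\log n)^{\min\{1,(a-1)/(2\sigma-2)\}}$ for Gevrey smoothness of order $\sigma>1$.

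## 1 Introduction

A kernel estimator trades bias against variance through its bandwidth. When the covariate is a curve, this trade is unfavourable. Small neighbourhoods are nearly empty, the bandwidth can typically shrink only logarithmically, and the bias dominates the error. Reducing the bias without reducing the bandwidth is therefore especially attractive.

A classical device is to combine estimators with different bandwidths. Schucany and Sommers (1977) do this by the generalised jackknife. Cheng et al. (2018) regress the estimates on the squared bandwidth and keep the intercept. Okuno and Shimodaira (2020) extrapolate nearest neighbour estimators and obtain optimal rates in finite dimensions under smooth designs. Cattaneo, Titiunik and Yu (2025) show that methods based on distances lose accuracy near irregular boundaries in the plane.

For functional covariates, kernel estimators attain the logarithmic minimax rates for Hölder exponents up to one; see Mas (2012), Chagny and Roche (2014), and also Chowdhury and Chaudhuri (2020). Further smoothness is exploited by local linear and local polynomial fits (Berlinet, Elamine and Mas, 2011; Ferraty and Nagy, 2022; Jirak et al., 2025), which use coordinates of the curves. Birke and Greger (2025) instead combine functional kernel estimators over several bandwidths, in order to reduce the bias from order $h$ to order $h^2$. Extending a condition of Ferraty, Mas and Vieu (2007), they assume that
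$$\varphi_\chi(s)=E\big[r(\mathcal X)-r(\chi)\ \big|\ \|\mathcal X-\chi\|=s\big]$$
is twice differentiable at zero. They also observe that adding bandwidths in a fixed interval hardly improves their estimator.

The condition on $\varphi_\chi$ involves the design as well as the regression function $r$. This suggests a question: *if only $r$ is known to be smooth, how much bias can any combination of bandwidths remove, and how many bandwidths does it take?* We answer it up to constants for Gaussian covariates. Section 2 constructs explicit weights. Section 3 shows that they improve on the Lipschitz rate, and that no procedure based on distances to the target has a better rate. All proofs are in the appendix.

## 2 A method for combining many bandwidths

Suppose that the bias of an estimator $\hat m_h$ is a mixture of the functions $h^2/(h^2+\lambda)$, $\lambda>0$. We will see that this happens in functional kernel regression when $r$ is linear. If the relevant $\lambda$ accumulate at zero, the bias need not have an expansion in powers of $h$. A combination $\sum_i g_i\hat m_{h_i}$ with $\sum_i g_i=1$ replaces $h^2/(h^2+\lambda)$ by the filter
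$$F(\lambda)=\sum_{i=1}^B\frac{g_ih_i^2}{h_i^2+\lambda}.$$
We therefore choose the weights to make this filter small.

### 2.1 Definition of the weights

For odd $m$ put
$$P_m(u)=\frac{(1+\mathrm i\sqrt u)^m-(1-\mathrm i\sqrt u)^m}{2\mathrm i m\sqrt u}.$$
This is a polynomial of degree $(m-1)/2$ with $P_m(0)=1$. Given $B\ge1$, let
$$P=\big(P_{2\lfloor B/8\rfloor+1}\big)^3\prod_{l\ge1}\big(P_{3^l}\big)^{\lfloor B/(8l^23^l)\rfloor}.$$
Its degree is at most $3B/8+\pi^2B/96<B/2$. The bandwidths and weights are
$$h_i=h\sqrt{1+i/B},\qquad g_i=P\Big(-\frac{B+i}{2B}\Big)\prod_{\substack{1\le k\le B\\k\ne i}}\frac{B+k}{k-i},\qquad i=1,\dots,B.\tag{2.1}$$
The weights depend on $B$ alone, and all bandwidths lie in $[h,\sqrt2h]$.

### 2.2 Properties of the filter

To treat nonlinear regression functions, we need bounds off the real axis.

**Lemma 2.1.** *Fix $\gamma\in(0,1)$. The choice (2.1) has the following properties.*

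1. *$\sum_i g_i=1$ and $\sum_i|g_i|\le16^B$.*
2. *$|F(\lambda)|\le2^{-B}$ for $|\lambda|=18h^2$.*
3. *There are $c_0\in(0,1/4]$ and $C$, depending only on $\gamma$, such that with $\delta(y)=c_0\{(1+By)^{-1}+y^\gamma\}$,*
$$\big|F\big(2h^2y^2e^{\pm\mathrm i\delta(y)}\big)\big|\le C(1+By)^{-3},\qquad 0<y\le3.$$

Thus the filter starts to decay at $\lambda\approx(h/B)^2$. Such a quadratic gain is familiar from semi-iterative regularisation (Brakhage, 1987). Combinations of Tikhonov filters are studied by Hämarik, Palm and Raus (2007) and Kindermann (2026). Multiplying sinc-type factors of different widths is an idea of Ingham (1934).

## 3 Application to Gaussian Functional Covariates

Let $(\mathcal X_k,Y_k)$, $k=1,\dots,n$, be independent copies of $(\mathcal X,Y)$. The covariate takes values in a real Hilbert space $\mathcal E$ with orthonormal basis $(e_j)$, and $r(\mathcal X)=E[Y|\mathcal X]$. We assume the following.

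- $A_0$: $\mathcal X=\sum_j\sqrt{\lambda_j}\,\xi_je_j$, with independent standard normal $\xi_j$ and $\lambda_1\ge\lambda_2\ge\dots>0$.
- $A_1$: $N(t):=\#\{j:\lambda_j>t\}=\kappa_0t^{-1/a}+O(1)$ as $t\to0$, for some $a>1$ and $\kappa_0>0$.
- $A_2$: $\operatorname{Var}(Y|\mathcal X)\le1$.

Assumption $A_1$ holds if $\lambda_j=cj^{-a}(1+O(1/j))$. Brownian motion and the Brownian bridge in $L^2[0,1]$ are examples with $a=2$. Put
$$\gamma=1-1/a,\qquad \rho_n=(\log n)^{-(a-1)/2}.$$
The sequence $\rho_n$ is the usual rate for Lipschitz regression functions in such a design.

With $r^{(k)}$ denoting Fréchet derivatives, we consider two scales of classes $\mathcal F$.

1. The Hölder class $\mathcal H_s$, $s>1$. With $p=\lceil s\rceil-1$, we require $\|r^{(k)}(x)\|\le1$ for $1\le k\le p$ and $\|r^{(p)}(x)-r^{(p)}(x')\|\le\|x-x'\|^{s-p}$, for all $x,x'$.
2. The Gevrey class $\mathcal G_\sigma$, $\sigma>1$. We require $\|r^{(k)}(x)\|\le k!^\sigma$ for all $k\ge1$ and all $x$.

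"Almost every $\chi$" refers to the law of $\mathcal X$. Positive constants $c,C$, including those implicit in $\asymp$, may depend on this law, on $\mathcal F$ and on $\chi$.

### 3.1 Bias

For $K(u)=e^{-u^2/2}$ define
$$\hat r_h=\frac{\sum_kY_kK(\|\mathcal X_k-\chi\|/h)}{\sum_kK(\|\mathcal X_k-\chi\|/h)},\qquad S_hr=\frac{E[r(\mathcal X)K(\|\mathcal X-\chi\|/h)]}{E[K(\|\mathcal X-\chi\|/h)]}.$$
We call $S_hr-r(\chi)$ the bias. This kernel places its weight at distances of order $h^\gamma$, so $h^\gamma$ corresponds to the bandwidth of a compactly supported kernel. Set
$$B_{\mathcal H_s}(h)=\log(1/h),\qquad B_{\mathcal G_\sigma}(h)=h^{-\min\{2/a,\ \gamma/(\sigma-1)\}}.$$

**Theorem 3.1.** *Assume $A_0$ and $A_1$. For almost every $\chi$ there is $c>0$ such that, uniformly in small $h$ and $1\le B\le cB_{\mathcal F}(h)$,*
$$\inf_{\substack{h_1,\dots,h_B\ge h\\ g_1,\dots,g_B\in\mathbb R}}\ \sup_{r\in\mathcal F}\Big|\sum_{i=1}^Bg_iS_{h_i}r-r(\chi)\Big|\asymp\Big(\frac hB\Big)^\gamma .$$
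*The choice (2.1) attains this order. The lower bound already holds for linear $r$.*

So a bounded number of bandwidths cannot change the order of the worst-case bias. The same is true for the one-sided kernels and fixed weights of Birke and Greger (2025).

**Proposition 3.2.** *Assume $A_0$ and $A_1$. Define $S_h^K$ as above, but with a kernel $K$ that is supported on $[0,1]$ and lies between two positive constants there. Fix $C_1,\dots,C_B\ge1$ and weights with $\sum_ig_i=1$. For almost every $\chi$, as $h_0\to0$,*
$$\sup_{\|\beta\|\le1}\Big|\sum_ig_iS^K_{C_ih_0}\langle\beta,\cdot\rangle-\langle\beta,\chi\rangle\Big|\asymp h_0 .$$

By the uniform boundedness principle, there is then a single linear $r$ whose bias is not $O(h_0/\log(1/h_0))$. Hence no smoothness condition on $r$ can replace the assumption on $\varphi_\chi$ in their $O(h_0^2)$ expansion.

### 3.2 Minimax Rates

Call an estimator *radial* if it is a measurable function of $(\|\mathcal X_k-\chi\|,Y_k)_{k\le n}$. It may also use $\chi$ and the law of $\mathcal X$. This covers linear and nonlinear combinations of kernel or nearest neighbour estimators, with any kernels and any number of bandwidths. Let
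$$R_n(\mathcal F)=\inf_{\tilde r\text{ radial}}\ \sup\ \big(E(\tilde r-r(\chi))^2\big)^{1/2},$$
where the supremum is over all conditional laws of $Y$ satisfying $A_2$ with $r\in\mathcal F$.

**Theorem 3.3.** *Under $A_0$–$A_2$, for almost every $\chi$,*
$$R_n(\mathcal F)\asymp\rho_nB_n^{-\gamma},\qquad B_n=\begin{cases}\log\log n,&\mathcal F=\mathcal H_s,\ s>1,\\ (\log n)^{\frac{a-1}{2(\sigma-1)}},&\mathcal F=\mathcal G_\sigma,\ \sigma>\frac{a+1}2,\\ \log n,&\mathcal F=\mathcal G_\sigma,\ 1<\sigma\le\frac{a+1}2.\end{cases}$$
*The rate is attained by $\sum_ig_i\hat r_{h_i}$ with the choice (2.1), $h=\kappa(\log n)^{-a/2}$ and $B=\lfloor cB_{\mathcal F}(h)\rfloor\asymp B_n$, for $\kappa$ large and $c$ small.*

For Brownian motion, where $\rho_n=(\log n)^{-1/2}$, this gives the following rates.

| Class | Order of $B$ | $R_n$ |
|---|---|---|
| $\mathcal H_s$, any $s>1$ | $\log\log n$ | $(\log n\cdot\log\log n)^{-1/2}$ |
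| $\mathcal G_\sigma$, $\sigma>3/2$ | $(\log n)^{1/(2\sigma-2)}$ | $(\log n)^{-1/2-1/(4\sigma-4)}$ |
| $\mathcal G_\sigma$, $1<\sigma\le3/2$ | $\log n$ | $(\log n)^{-1}$ |

**Remark 3.4.** The three cases have a common explanation. Gaining the factor $B^{-\gamma}$ amplifies both the noise and the Taylor remainder exponentially in $B$. Accordingly, $B_n$ is of the order of the smaller of $\log n$ and the logarithm of the reciprocal Taylor remainder at radius $\rho_n$. This is why the Hölder exponent affects only the constant.

**Remark 3.5.** The lower bound uses binary responses. The theorem therefore also holds for estimating the conditional distribution function $P(Y\le y|\mathcal X=\chi)$ at a fixed $y$.

**Remark 3.6.** The loss comes from using distances only, as a correction of local linear type shows. Take $h$ as in Theorem 3.3, $b_j=h^2\langle\chi,e_j\rangle/(h^2+\lambda_j)$ and $J=\lceil n^{1/8}\rceil$. Consider the sample mean of
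$$Y_k\frac{K(\|\mathcal X_k-\chi\|/h)}{EK(\|\mathcal X-\chi\|/h)}\Big\{1+\sum_{j\le J}\frac{\langle\chi,e_j\rangle}{\lambda_j}\big(\langle\mathcal X_k-\chi,e_j\rangle+b_j\big)\Big\}.$$
By (A.3) below and Gaussian integration by parts, its expectation is $S_h\big(r+\sum_{j\le J}b_j\partial_{e_j}r\big)$. For $r\in\mathcal H_2$ with $|r(\chi)|\le1$, Taylor's formula and (A.2) show that this is $r(\chi)+O(\rho_n^2)$. The variance is $O(Jn^{-3/4})$. Thus, with the design known, the full curves allow the rate $\rho_n^2$.

## 4 Concluding remarks

For Gaussian curves, combining bandwidths improves the worst-case order of the bias only if their number grows. It then achieves, up to constants, everything that distances to the target allow. Finite smoothness yields a power of $\log\log n$. Gevrey smoothness yields a power of $\log n$, which stops improving at $\sigma=(a+1)/2$.

These results are asymptotic. The weights (2.1) can be large, and we make no claim about moderate samples. The lower bound uses the freedom that $A_2$ leaves to the error distribution. We have not determined whether it persists for Gaussian errors independent of the covariate.

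## References

Berlinet, A., Elamine, A. and Mas, A. (2011). Local linear regression for functional data. *Ann. Inst. Statist. Math.* 63.

Birke, M. and Greger, T. (2025). Bias reduction for nonparametric estimators applied to functional data analysis. arXiv:2511.16389.

Brakhage, H. (1987). On ill-posed problems and the method of conjugate gradients. In *Inverse and Ill-Posed Problems*. Academic Press.

Cattaneo, M. D., Titiunik, R. and Yu, R. (2025). Estimation and inference in boundary discontinuity designs: distance-based methods. Preprint.

Chagny, G. and Roche, A. (2014). Adaptive and minimax estimation of the cumulative distribution function given a functional covariate. *Electron. J. Stat.* 8.

Cheng, M.-Y., Huang, T., Liu, P. and Peng, H. (2018). Bias reduction for nonparametric and semiparametric regression models. *Statist. Sinica* 28.

Chowdhury, J. and Chaudhuri, P. (2020). Convergence rates for kernel regression in infinite-dimensional spaces. *Ann. Inst. Statist. Math.* 72.

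Ferraty, F., Mas, A. and Vieu, P. (2007). Nonparametric regression on functional data: inference and practical aspects. *Aust. N. Z. J. Stat.* 49.

Ferraty, F. and Nagy, S. (2022). Scalar-on-function local linear regression and beyond. *Biometrika* 109.

Hämarik, U., Palm, R. and Raus, T. (2007). Use of extrapolation in regularization methods. *J. Inverse Ill-Posed Probl.* 15.

Hörmander, L. (1983). *The Analysis of Linear Partial Differential Operators I*. Springer.

Ingham, A. E. (1934). A note on Fourier transforms. *J. London Math. Soc.* 9.

Jirak, M., Kneip, A., Meister, A. and Pahl, M. (2025). Nonparametric local polynomial regression for functional covariates. arXiv:2504.05819.

Kindermann, S. (2026). Regularization of linear inverse problems by rational Krylov methods. arXiv:2601.10389.

Mas, A. (2012). Lower bound in regression for functional data by representation of small ball probabilities. *Electron. J. Stat.* 6.

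Okuno, A. and Shimodaira, H. (2020). Extrapolation towards imaginary 0-nearest neighbour and its improved convergence rate. *NeurIPS* 33.

Schucany, W. R. and Sommers, J. P. (1977). Improvement of kernel type density estimators. *J. Amer. Statist. Assoc.* 72.

Sytaya, G. N. (1974). On some asymptotic representations of the Gaussian measure in a Hilbert space. *Theory of Stochastic Processes* 2.

## A Appendix: Proofs

### A.1 Proof of Lemma 2.1

Since $\deg P<B$, partial fractions give
$$F(\lambda)=\frac{P(u)}{\prod_{i}(1+\lambda/h_i^2)},\qquad u=\frac{\lambda}{2h^2}.$$
In particular $\sum_ig_i=F(0)=1$. Put $A_\pm=1\pm\mathrm i\sqrt u$ and $A=\max|A_\pm|$. The definition of $P_m$ and the identity $P_m=m^{-1}\sum_{j<m}A_+^jA_-^{m-1-j}$ imply
$$|P_m(u)|\le A^{m-1}\min\{1,A/(m\sqrt{|u|})\}.\tag{A.1}$$
Hence $|P(u)|\le(1+\sqrt{|u|})^B$. This gives $\sum_i|g_i|\le2^B\binom{2B}B2^{B-1}\le16^B$. It also gives $|F|\le4^B/8^B$ for $|u|=9$.

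For part 3, let $u=y^2e^{\pm\mathrm i\delta}$ with $y\le3$ and $0<\delta\le1$. Then $\big||A_\pm|^2-1-y^2\big|\le\delta y$ and $|1+u|=|A_+A_-|$. With $q=\delta y/(1+y^2)\le1/2$, we obtain
$$\frac{A^2}{|1+u|}\le\frac{1+q}{1-q}\le e^{3\delta y}.$$
Also $|1+\lambda/h_i^2|\ge|1+u|\ge1$, because $\operatorname{Re}u\ge0$. So (A.1) yields
$$|F(\lambda)|\le e^{3B\delta y/2}\prod\min\{1,4/(my)\},$$
where the product runs over the factors $P_m$ of $P$, with multiplicity.

The first three factors contribute at most $C(1+By)^{-3}$. Next choose $l$ with $12/y\le3^l<36/y$. The factors with $m=3^l$ contribute at most
$$3^{-\lfloor B/(8l^23^l)\rfloor}\le3\exp(-c'By^{1+\gamma}),$$
where $c'>0$ depends only on $\gamma$. For $\delta=\delta(y)$ and $c_0=\min(1/4,c'/2)$, this absorbs $e^{3B\delta y/2}$ up to a constant. ∎

### A.2 Preliminaries on the design

Write $\chi_j=\langle\chi,e_j\rangle=\sqrt{\lambda_j}\zeta_j$ and $\tilde N(t)=\sum_{\lambda_j>t}\zeta_j^2$. For almost every $\chi$, all $\zeta_j$ are nonzero, and $\tilde N(t)\sim N(t)$ as $t\to0$ by the strong law. Thus $N(t)+\tilde N(t)\le Ct^{-1/a}$ for all $t>0$, and
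$$\sum_j(1+\zeta_j^2)\min(\lambda_j,t)=\int_0^t(N+\tilde N)\le Ct^\gamma.\tag{A.2}$$

Let $T(x)=\|x-\chi\|^2/2$ and $T=T(\mathcal X)$. Reweight the law of $\mathcal X$ by $e^{-T/w}$, $w>0$. Completing squares shows that $\mathcal X-\chi$ then has the law of
$$W(w)=\sum_j\Big(-\frac{w\chi_j}{w+\lambda_j}+\sqrt{\frac{w\lambda_j}{w+\lambda_j}}\,\xi_j\Big)e_j.\tag{A.3}$$
In particular,
$$S_hr=E\,r(\chi+W(h^2)),\qquad S_h\langle\beta,\cdot\rangle=\sum_j\frac{\beta_j\chi_j\lambda_j}{\lambda_j+h^2}.\tag{A.4}$$
The same calculation gives $Ee^{-\theta T}=e^{-\Lambda(\theta)}$ for $\operatorname{Re}\theta>0$, where
$$\Lambda(\theta)=\frac12\sum_j\Big\{\log(1+\theta\lambda_j)+\frac{\zeta_j^2\theta\lambda_j}{1+\theta\lambda_j}\Big\}=\frac12\int_0^\infty\Big\{\frac{\theta N(t)}{1+\theta t}+\frac{\theta\tilde N(t)}{(1+\theta t)^2}\Big\}dt.$$
This function is holomorphic off $(-\infty,0]$. Rescale $t$ by $|\theta|$ and use dominated convergence, followed by Cauchy's formula for the derivative. For some $\kappa_1>0$,
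$$\Lambda(\theta)\sim\kappa_1\theta^{1/a},\qquad \tau(\theta):=\Lambda'(\theta)\sim\frac{\kappa_1}a\theta^{-\gamma}\qquad(|\theta|\to\infty),\tag{A.5}$$
uniformly in closed sectors avoiding the negative axis.

For $\theta>0$, $\tau(\theta)$ is the mean of $T$ under the weight $e^{-\theta T}$, and it decreases to zero. For large $\theta$,
$$\exp(-C\theta^{1/a})\le P(T\le2\tau(\theta))\le\exp(-c\theta^{1/a}).\tag{A.6}$$
Indeed, Markov's inequality under the reweighted law shows that the probability is at least $e^{-\Lambda(\theta)}/2$. It is at most $\exp\{2\epsilon\theta\tau(\theta)-\Lambda(\epsilon\theta)\}$, and a small fixed $\epsilon$ gives the upper bound.

### A.3 Proof of the upper bounds in Theorems 3.1 and 3.3

**Lemma A.1.** *There is $C_\ast\ge1$ with the following property. Let $1\le k\le h^{-2/a}$, and let $Q(x)=L[x-\chi,\dots,x-\chi]$ for a $k$-linear form $L$ of norm at most one. Then for every $B$, with the choice (2.1),*
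$$E\|W(h_i^2)\|^k\le(C_\ast h^\gamma)^k,\qquad \Big|\sum_ig_iS_{h_i}Q\Big|\le B^{-\gamma}(C_\ast h^\gamma)^k.$$

*Proof.* With principal square roots, (A.3) defines a holomorphic function of $w\notin(-\infty,0]$ with values in the complexification of $\mathcal E$. Let
$$\Omega=\{2h^2y^2e^{\mathrm i\vartheta}:\ 0<y<3,\ |\vartheta|<\pi-\delta(y)\}.$$
For nonzero $w\in\overline\Omega$ we have $|w+\lambda_j|\ge\sin(\delta(y))\max(|w|,\lambda_j)$. By (A.2) and Gaussian concentration of the norm,
$$(E\|W(w)\|^k)^{1/k}\le\frac{C}{\delta(y)}\big(|w|^{\gamma/2}+\sqrt{k|w|}\big)\le Ch^\gamma\frac{y^\gamma}{\delta(y)}.$$
The second step uses $k|w|^{1/a}\le18^{1/a}$. Since $y^\gamma/\delta(y)\le1/c_0$, the first assertion follows.

Extend $L$ complex-multilinearly. The function $f(w)=E\,L[W(w),\dots,W(w)]$ is holomorphic off $(-\infty,0]$, because the moments of $W$ are locally bounded there. Moreover $f(h_i^2)=S_{h_i}Q$. In one of the $k$ factors we use the bound $y^\gamma/\delta(y)\le y^\gamma(1+By)/c_0$, which gives
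$$|f(w)|\le(Ch^\gamma)^k\min\{1,y^\gamma(1+By)\}\quad\text{on }\overline\Omega\setminus\{0\}.$$
So $f$ vanishes at a polynomial rate at the origin, and the residue theorem yields
$$\sum_ig_if(h_i^2)=-\frac1{2\pi\mathrm i}\int_{\partial\Omega}f(w)F(-w)\frac{dw}w.$$
The boundary consists of a circular arc and two curves. On the curves $|dw/w|\le C\,dy/y$, since $y\delta'(y)$ is bounded uniformly in $B$. By Lemma 2.1, the modulus of the right-hand side is at most
$$C(Ch^\gamma)^k\Big(2^{-B}+\int_0^3y^{\gamma-1}(1+By)^{-2}dy\Big)\le B^{-\gamma}(C_\ast h^\gamma)^k.\qquad∎$$

*Hölder classes.* Put $s'=\min(s,2)$. The remainder after the linear Taylor term at $\chi$ is at most $\|x-\chi\|^{s'}$. The bias of the combination is therefore at most
$$C_\ast(h/B)^\gamma+16^B(C_\ast h^\gamma)^{s'}.$$
This is $O((h/B)^\gamma)$ for $B\le c\log(1/h)$ with $c$ small.

*Gevrey classes.* The classes increase with $\sigma$, and $B_{\mathcal G_\sigma}$ is the same for all $\sigma\le(a+1)/2$. We may thus assume $\sigma\ge(a+1)/2$. Let
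$$M=\big\lfloor(eC_\ast h^\gamma)^{-1/(\sigma-1)}\big\rfloor.$$
Then $M\le h^{-2/a}$ and $M\asymp B_{\mathcal G_\sigma}(h)$. For $k\le M$, the inequality $k!\le M^{k-1}$ gives
$$k!^{\sigma-1}(C_\ast h^\gamma)^k\le C_\ast h^\gamma e^{1-k}.$$
Expand $r$ to degree $M-1$ and apply Lemma A.1 to each term and to the remainder. The bias is at most $Ch^\gamma(B^{-\gamma}+16^Be^{-M})$, which is $O((h/B)^\gamma)$ for $B\le M/4$. This proves the upper bound in Theorem 3.1.

*Stochastic error.* Let $h=\kappa(\log n)^{-a/2}$. Fix $i$, and put $K_k=K(\|\mathcal X_k-\chi\|/h_i)$ and $Z=EK_1$. By (A.5), $Z\ge n^{-1/4}$ for large $\kappa$ and $n$. We have
$$\hat r_{h_i}-S_{h_i}r=\frac{\sum_kK_k(Y_k-S_{h_i}r)}{\sum_kK_k}.$$
The summands in the numerator are centred, and $|r(\mathcal X)-S_{h_i}r|\le\|\mathcal X-\chi\|+C$. The event $\sum_kK_k\ge nZ/2$ thus contributes at most $C/(nZ^2)\le Cn^{-1/2}$ to the mean square.

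Its complement has probability at most $e^{-nZ/8}$ by Chernoff's bound. There we bound the square by $\sum_k(Y_k-S_{h_i}r)^2$, condition on the design and apply Cauchy–Schwarz. This contributes at most $Cne^{-nZ/16}$.

Consequently, the combination has root mean squared error at most $C(h/B)^\gamma+C16^Bn^{-1/4}$. For small $c$ we have $B\le(\log n)/24$, so the second term is $O(n^{-1/8})$. As $h^\gamma\asymp\rho_n$ and $B\asymp B_n$, the upper bound in Theorem 3.3 follows. ∎

### A.4 Proof of the lower bound in Theorem 3.1

We construct a linear functional that equals one at $\chi$ but is invisible at prescribed bandwidths.

**Lemma A.2.** *There is $c_\ast>0$ such that, for almost every $\chi$, the following holds with some constant $C$. Let $B\ge1$ and $\mu\in\{2^{-m}:m\in\mathbb N\}$ satisfy $\mu B^{a+2}\le c_\ast$, and let $z_1,\dots,z_B\in[2B^2\mu,\infty]$. Then there is $\beta$ with $\|\beta\|\le C\mu^{-\gamma/2}$ such that*
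$$\sum_j\frac{\beta_j\chi_j\lambda_j}{\lambda_j+w}=\prod_{i=1}^B\Big(1-\frac w{z_i}\Big)\ \mathbf E\prod_{k=-1}^B\frac{\mu_k}{\mu_k+w}.\tag{A.7}$$
*Here $\mathbf E$ is the expectation over finitely-valued auxiliary random variables $\mu_k\in(0,4B^2\mu]$. In particular, $\langle\beta,\chi\rangle=1$.*

*Proof.* Let $J_{-1}=(1/16,1/8]$, $J_0=(1/4,1/2]$ and $J_k=(k,k+1/2]$ for $k\ge1$. Put
$$I_k=\{j:\sqrt{\lambda_j/\mu}\in J_k\},\qquad n_k=|I_k|,\qquad V_k=\sum_{j\in I_k}\chi_j^2,\qquad\bar k=\max(k,1).$$
By $A_1$, for sufficiently small $c_\ast$,
$$n_k\ge\max\{5,\ c\mu^{-1/a}\bar k^{-1-2/a}\}\quad\text{whenever }\mu\bar k^{a+2}\le c_\ast.\tag{A.8}$$
Independently for $-1\le k\le B$, draw $j_k\in I_k$ with probabilities $\chi_j^2/V_k$, and set $\mu_k=\lambda_{j_k}$. Before the expectation is taken, the right-hand side of (A.7) equals $\sum_kp_k\mu_k/(\mu_k+w)$, where
$$p_k=\prod_{i=1}^B\Big(1+\frac{\mu_k}{z_i}\Big)\prod_{l\ne k}\frac{\mu_l}{\mu_l-\mu_k}.$$

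We claim that $|p_k|\le C\bar k^{-2}$. For $k\le0$ this follows from the separation of the intervals and the convergence of $\prod_{l\ge1}(1-1/(4l^2))^{-1}$. For $k\ge1$, put $x=k+1/2$. The product over $i$ is at most $e^{x^2/(2B)}$. Since $\sum_{l>B}l^{-2}\ge1/(B+1)$, the factors with $l>k$ contribute at most
$$e^{-x^2/(B+1)}\prod_{l=k+1}^\infty\frac{l^2}{l^2-x^2}=e^{-x^2/(B+1)}\frac{\Gamma(\frac12)\Gamma(2k+\frac32)}{k!^2}\le Ce^{-x^2/(2B)}4^k.$$
The factors with $1\le l<k$ contribute, in modulus, at most
$$\prod_{l=1}^{k-1}\frac{(l+\frac12)^2}{k^2-(l+\frac12)^2}=\frac{\Gamma(\frac12)}{\Gamma(\frac32)^2}\Big(k^2-\frac14\Big)\frac{\Gamma(k+\frac12)^2}{\Gamma(2k+\frac12)}\le Ck^24^{-k}.$$
Each of the two factors with $l\le0$ has modulus at most $k^{-2}$. Multiplying these bounds proves the claim.

Define $\beta_j=\mathbf E[p_k1\{j_k=j\}]/\chi_j$ for $j\in I_k$, $-1\le k\le B$, and $\beta_j=0$ otherwise. Then (A.7) holds, and $|\beta_j|\le C\bar k^{-2}|\chi_j|/V_k$. With $U_k=\sum_{j\in I_k}\zeta_j^2$ we have $V_k\ge c\mu\bar k^2U_k$. So (A.8) and $a>1$ give
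$$\|\beta\|^2\le C\sum_{k\le B}\frac{\bar k^{-4}}{V_k}\le C\mu^{-\gamma}\Xi_\mu,\qquad \Xi_\mu=\sum_{k:\ \mu\bar k^{a+2}\le c_\ast}\bar k^{-3}\frac{n_k}{U_k}.$$

The quantity $\Xi_\mu$ depends neither on $B$ nor on the $z_i$. Under the law of $\chi$, the $U_k$ are independent chi-squared variables with $n_k\ge5$ degrees of freedom. Thus $n_k/U_k$ has mean at most $5/3$ and variance at most $C/n_k$. It follows that $E\Xi_\mu\le C$ and $\operatorname{Var}\Xi_\mu\le C\mu^{1/a}$. Chebyshev's inequality and the Borel–Cantelli lemma show that $\sup_m\Xi_{2^{-m}}<\infty$ almost surely. ∎

Given $h_1,\dots,h_B\ge h$, take $z_i=h_i^2$ and a dyadic $\mu\in(h^2/(4B^2),h^2/(2B^2)]$. The lemma applies for $B\le ch^{-2/a}$, which includes the range in Theorem 3.1. The functional $r=\langle\beta,\cdot\rangle/\|\beta\|$ belongs to $\mathcal F$. By (A.4) and (A.7), $S_{h_i}r=0$ for all $i$, whereas $r(\chi)\ge c(h/B)^\gamma$. ∎

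### A.5 The conditional mean given the distance

From now on take all $z_i=\infty$ in Lemma A.2, and put
$$\ell=\langle\beta,\cdot\rangle,\qquad\Theta=\frac1{64B^2\mu},\qquad t_\ast=\tau(\Theta).$$
The condition of that lemma reads $B^a\le64c_\ast\Theta$. The next proof uses the saddle point method, which in the study of small balls goes back to Sytaya (1974).

**Lemma A.3.** *After decreasing $c_\ast$ if necessary, there are $t_1>0$ and $C$, independent of $B$ and $\mu$, with the following property. The function $\psi(t)=E[\ell(\mathcal X)|T=t]$ has a version that is analytic near $[t_\ast,t_1]$ and satisfies*
$$|\psi^{(k)}(t)|\le Ce^{-B}k!\,(C/t)^k,\qquad k\ge0,\quad t_\ast\le t\le t_1.$$

*Proof.* **Step 1: inversion.** By (A.4), (A.7) and analytic continuation, $E[\ell(\mathcal X)e^{-\theta T}]=e^{-\Lambda(\theta)}H(\theta)$ for $\operatorname{Re}\theta>0$, where
$$H(\theta)=\mathbf E\prod_{k=-1}^B\frac{\theta\mu_k}{1+\theta\mu_k}.$$
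For $|\arg\theta|\le3\pi/4$, each factor has modulus at most $\sqrt2\min\{1,|\theta|/(16\Theta)\}$. In this sector, therefore,
$$|H(\theta)|\le2^{B+1},\qquad\text{and}\qquad|H(\theta)|\le e^{-B}\ \text{ if }|\theta|\le3\Theta.\tag{A.9}$$
By (A.5), both $e^{-\Lambda}$ and $e^{-\Lambda}H$ are integrable on vertical lines in the right half-plane. Inverting them at $t=\tau(\theta)$, along the line through $\theta>0$, gives
$$\psi(\tau(\theta))=\frac{\int_{\mathbb R}\Psi_\theta(v)H(\theta_v)\,dv}{\int_{\mathbb R}\Psi_\theta(v)\,dv},\qquad\theta_v=\theta+\frac{\mathrm iv}{\tau(\theta)},\quad\Psi_\theta(v)=e^{\mathrm iv+\Lambda(\theta)-\Lambda(\theta_v)}.\tag{A.10}$$
We estimate this quotient for complex $\theta$ in $\Sigma=\{|\arg\theta|<\epsilon,\ |\theta|>\theta_1\}$, with $\epsilon$ small and then $\theta_1$ large.

**Step 2: the denominator.** Write $\theta\tau(\theta)=\nu e^{\mathrm i\phi}$ with $\nu>0$. By (A.5), $\nu\asymp|\theta|^{1/a}$ and $|\phi|\le\epsilon$ on $\Sigma$. For $v=\nu u$ we have $\theta_v=\theta(1+\mathrm iue^{-\mathrm i\phi})$, so $|\arg\theta_v|\le\pi/2+2\epsilon$. We require $\pi/2+2\epsilon<\min(3\pi/4,a\pi/2)$. Now $\Psi_\theta(\nu u)=e^{-\nu D_\theta(u)}$, where
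$$D_\theta(u)=\frac{\Lambda(\theta_{\nu u})-\Lambda(\theta)}\nu-\mathrm iu,\qquad D_\theta(0)=D_\theta'(0)=0.$$
By (A.5) and the restriction on $\epsilon$, we have $\operatorname{Re}D_\theta(u)\ge c|u|^{1/a}$ for $|u|\ge u_0$. The constants $c,u_0$ remain valid when $\Sigma$ is shrunk.

As $|\theta|\to\infty$ and $\arg\theta\to0$, (A.5) and Cauchy's formula show that $D_\theta$ converges in $C^2[-u_0,u_0]$ to
$$D(u)=a\{(1+\mathrm iu)^{1/a}-1\}-\mathrm iu.$$
Here $D''(0)=\gamma$. Also $\operatorname{Re}D(u)>0$ for $u\ne0$, because strict concavity of $\log\cos$ gives $\cos(\vartheta/a)>(\cos\vartheta)^{1/a}$ for $0<|\vartheta|<\pi/2$. After shrinking $\Sigma$, we therefore have
$$\operatorname{Re}D_\theta(u)\ge c\min(u^2,|u|^{1/a}),\qquad u\in\mathbb R,\ \theta\in\Sigma.\tag{A.11}$$
Substitute $v=\sqrt\nu\,x$ and use the dominating function $\exp\{-c\min(x^2,|x|^{1/a})\}$. In the same limit, $\nu^{-1/2}\int\Psi_\theta\to\sqrt{2\pi/\gamma}$. Shrinking $\Sigma$ once more, we obtain
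$$\Big|\int\Psi_\theta\Big|\ge\sqrt\nu,\qquad\int|\Psi_\theta|\le\int|\Psi_\theta|^{1/2}\le C\sqrt\nu.$$
In particular, the quotient in (A.10) is holomorphic on $\Sigma$. None of these choices involves $B$ or $\mu$.

**Step 3: the numerator.** Let $\theta\in\Sigma$ with $|\theta|\le2\Theta$. If $|u\theta|\le\Theta$, then $|\theta_v|\le3\Theta$, so $|H(\theta_v)|\le e^{-B}$. Otherwise $|u|\ge1/2$ and $\nu|u|^{1/a}\ge c\Theta^{1/a}$, so (A.11) gives $|\Psi_\theta|^{1/2}\le\exp(-c\Theta^{1/a})$. By (A.9), the modulus of the quotient is at most
$$Ce^{-B}+C2^B\exp(-c\Theta^{1/a})\le Ce^{-B},$$
provided $c_\ast$ is small enough.

**Step 4: changing variables.** As the real number $\theta_0$ tends to infinity, $\tau(\theta_0z)/\tau(\theta_0)\to z^{-\gamma}$ uniformly on $|z-1|\le\epsilon/2$. Hence there are constants $\theta_2\ge2\theta_1$ and $c>0$ such that, for $\theta_0\ge\theta_2$, the function $\tau$ has a holomorphic inverse on the disc $|t-\tau(\theta_0)|<c\tau(\theta_0)$, with values in $|\theta-\theta_0|<\epsilon\theta_0/2$.

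For $\theta_2\le\theta_0\le\Theta$, it follows that $\psi$ extends holomorphically to the first disc and is bounded there by $Ce^{-B}$. Cauchy's estimates give the assertion with $t_1=\tau(\theta_2)$. ∎

### A.6 Proof of the lower bound in Theorem 3.3

It suffices to find $r\in\mathcal F$ with
$$|r|\le1,\qquad r(\chi)\ge c\rho_nB_n^{-\gamma},\qquad E\big|E[r(\mathcal X)|T]\big|\le Cn^{-2}.\tag{A.12}$$
To see this, let $Y\in\{-1,1\}$ have conditional mean $r(\mathcal X)$ or $-r(\mathcal X)$. Both models satisfy $A_2$. The total variation distance between the two laws of $(T,Y)$ is the last expectation in (A.12). For $n$ observations it is thus at most $C/n$. Under one of the two models, any radial estimator then errs by at least $r(\chi)$ with probability at least $(1-C/n)/2$.

We will choose an integer $B\asymp B_n$ with $B\le3\log n$. Given $B$, take a dyadic $\mu$ such that
$$\kappa'(\log n)^a\le\Theta<2\kappa'(\log n)^a.$$
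Fix $\kappa'$ so large that Lemma A.3 applies and, by (A.6), $P(T\le2t_\ast)\le n^{-2}$. With constants independent of $B$,
$$t_\ast\asymp\rho_n^2,\qquad\mu^{\gamma/2}\asymp\rho_nB^{-\gamma}.$$

**Cut-off functions.** We use the standard convolution construction (Hörmander, 1983, §1.3). For $\sigma>1$ and an integer $M\ge1$, put
$$d_j=\frac{\sigma-1}{\sigma M}\min(1,M/j)^\sigma,$$
so that $\sum_jd_j\le1$. Let $\eta_M$ be the distribution function of one plus a sum of independent variables that are uniform on $[0,d_j]$. Then $\eta_M=0$ on $(-\infty,1]$ and $\eta_M=1$ on $[2,\infty)$. Since $\prod_{j\le k}\max(M,j)\le k!e^M$,
$$|\eta_M^{(k)}|\le\frac{2^k}{d_1\cdots d_k}\le C^kk!\,w_k,$$
where
$$w_k:=e^M\prod_{j\le k}\max(1,j/M)^{\sigma-1}\le e^{\sigma M}(k!M^{-k})^{\sigma-1}.$$

For a smooth function $G$ and a unit vector $u$,
$$\partial_u^k(G\circ T)(x)=\sum_{j\le k/2}\frac{k!}{j!(k-2j)!2^j}G^{(k-j)}(T(x))\langle x-\chi,u\rangle^{k-2j}.$$
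On a Hilbert space, the norm of a symmetric multilinear form equals its supremum in modulus over the diagonal of the unit ball (Banach's theorem). As $w_k$ is nondecreasing, the bounds $|G^{(k)}(t)|\le k!w_k(C/t)^k$ for all $k\ge0$, with $C\ge1$, therefore imply
$$\|(G\circ T)^{(k)}(x)\|\le k!w_k(3C/\sqrt t)^k\quad\text{when }T(x)=t.\tag{A.13}$$

First apply this to $\omega(t)=1-\eta_{M'}(3t/t_1)$, with $M'$ a large constant. We obtain
$$\|(\omega\circ T)^{(k)}\|\le Ck!^\sigma2^{-k}.\tag{A.14}$$
Next let $G(t)=\eta_M(t/t_\ast)\psi(t)$, taken to be zero for $t\le t_\ast$. The derivatives of the cut-off are supported in $[t_\ast,2t_\ast]$. Lemma A.3, Leibniz' rule and (A.13) give, on $\{T<t_1\}$,
$$\|(G\circ T)^{(k)}\|\le Ce^{\sigma M-B}k!^\sigma\big(C'M^{1-\sigma}/\rho_n\big)^k,\qquad k\ge0,\tag{A.15}$$
with $C,C'$ independent of $B$, $M$ and $n$. Finally, the linear functional $\mu^{\gamma/2}\ell$ and its gradient are uniformly bounded on $\{T<t_1\}$.

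**The hypotheses.** For a small constant $\epsilon_0>0$ put
$$r(x)=\epsilon_0\mu^{\gamma/2}\,\omega(T(x))\,\{\ell(x)-G(T(x))\}.$$
Then $r(\chi)=\epsilon_0\mu^{\gamma/2}\asymp\rho_nB^{-\gamma}$. We verify the rest of (A.12) in three cases.

1. *$\mathcal G_\sigma$ with $\sigma>(a+1)/2$.* Take $M=\lceil(2C'/\rho_n)^{1/(\sigma-1)}\rceil$ and $B=\lceil\sigma M\rceil$. Then $B\asymp B_n=o(\log n)$, and (A.15) is at most $Ck!^\sigma2^{-k}$. By (A.14) and Leibniz' rule, $\|r^{(k)}\|\le C\epsilon_0(k+1)2^{-k}k!^\sigma$ for all $k\ge0$. So $r\in\mathcal G_\sigma$ and $|r|\le1$ for small $\epsilon_0$. By construction, $E[r(\mathcal X)|T]=0$ outside $\{T\le2t_\ast\}$, an event of probability at most $n^{-2}$.

2. *$\mathcal H_s$.* Use the cut-offs with $\sigma=2$ and $M=1$, and take $B=\big\lceil\lceil s\rceil\log(1/\rho_n)\big\rceil\asymp\log\log n$. Then (A.15) is uniformly bounded for $k\le\lceil s\rceil$. So $r\in\mathcal H_s$ and $|r|\le1$ for small $\epsilon_0$. The conditional mean is treated as in case 1.

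3. *$\mathcal G_\sigma$ with $1<\sigma\le(a+1)/2$.* Take $B=\lceil2\log n\rceil$ and replace $G$ by zero. By (A.14), $r\in\mathcal G_\sigma$ and $|r|\le1$ for small $\epsilon_0$. Lemma A.3 gives $E|E[r(\mathcal X)|T]|\le Ce^{-B}+P(T\le t_\ast)\le Cn^{-2}$.

This proves (A.12) in every case. ∎

### A.7 Proof of Proposition 3.2

The upper bound follows from the support of $K$. For the lower bound, choose $\theta$ with $2\tau(\theta)=h_0^2/2$, so that $\theta\asymp h_0^{-2/\gamma}$. Apply Lemmas A.2 and A.3 with a fixed integer $B'$ in place of $B$, and with $\Theta\in[\kappa'\theta,2\kappa'\theta)$.

We have $\|\beta\|\le C\mu^{-\gamma/2}=O(1/h_0)$ and $t_\ast=O(h_0^2)$. Thus $\ell$ is uniformly bounded on $\{T\le t_\ast\}$. Conditioning on $T$ gives, for small $h_0$,
$$|S^K_{C_ih_0}\ell|\le Ce^{-B'}+O\Big(\frac{P(T\le t_\ast)}{P(T\le h_0^2/2)}\Big),$$
where $C$ does not depend on $B'$. By (A.6), the ratio tends to zero if $\kappa'$ is large.

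Choose $B'$ with $Ce^{-B'}\sum_i|g_i|\le1/4$. Since $\ell(\chi)=1$, the bias for $\ell$ is eventually at least $1/2$ in modulus. Dividing by $\|\beta\|$ completes the proof. ∎
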